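# Right of Way in Multi-Agent Routing under Crossing Costs: A Tight Price of Anarchy of 3/2 for Counting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When two vehicles meet head-on in a narrow passage, one of them has to give way. The Crossing Cost Multi-Agent Routing model of Hanaka, Melissinos, and Ono charges such an encounter equally to both agents, and its price of anarchy is unbounded. This paper asks how much can be gained by deciding who yields. We keep the network and the total cost unchanged, and design only the division of the cost of each encounter into two nonnegative shares.

We answer the question for *counting rules*, in which the shares on an edge depend only on how many agents use it in each direction. Every instance has an explicit counting rule, tuned to the traffic counts of an optimal solution, under which that solution is a Nash equilibrium and every coarse correlated equilibrium costs at most $3/2$ times the optimum. Conversely, for every $\varepsilon>0$ there is an unweighted instance on which every counting rule, even one designed for that instance, has a pure Nash equilibrium of cost at least $3/2-\varepsilon$ times the optimum. Counting is essential: with constant shares and $k\ge4$ agents, the best worst-case guarantee lies between $k/2-1$ and $k/2$.

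## 1 Introduction

Robots in warehouse aisles and vehicles on single-track roads are delayed by oncoming traffic. Hanaka, Melissinos, and Ono [11] capture this effect in **Crossing Cost Multi-Agent Routing (CC-MAR)**. Agents choose paths in a mixed graph, and an undirected edge of weight $w$ costs $wxy$ when $x$ agents traverse it in one direction and $y$ in the other. They show that every optimal solution is a Nash equilibrium, but that other equilibria can be arbitrarily worse.

In their game, both parties to an encounter suffer equally. In practice, a sign or a controller usually decides who proceeds and who waits. This does not remove the delay, but it changes which routes are attractive.

Consider their example of a triangle with one agent for each ordered pair of vertices. Routing every agent along its direct edge is an equilibrium of positive cost, although routing everyone clockwise costs nothing. Now give clockwise traffic the right of way. Every agent can then travel clockwise for free, whatever the others do, so every equilibrium has cost zero.

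In a mixed graph, one-way arcs can leave no orientation that suits everybody. Moreover, a priority sign lets any number of agents enter in the favored direction at no cost to themselves, which can force the opposite traffic onto expensive detours. This leads to our question:

> *Who should yield, and how close to the optimum can right of way alone bring selfish agents?*

**Table 1.** The best worst-case price of anarchy achievable by right of way. Upper bounds hold for coarse correlated equilibria, and lower bounds for pure Nash equilibria.

| The designer knows | Shares on an edge depend on | Price of anarchy |
|---|---|---|
| The instance | The two traffic counts | **3/2** (Corollary 1, Theorem 3) |
| The instance, which has a $q$-thick optimum | The two traffic counts | **$1+1/(2q)$** (Corollary 1, Theorem 3) |
| The instance, with $k\ge4$ agents | Nothing | Between $k/2-1$ and $k/2$ (Theorem 4) |
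| The instance | Identities and directions of the agents | 1 (Proposition 1) |
| Only the graph, which is undirected | Nothing | 1 (Theorem 5) |
| Only the graph, which is mixed | The two traffic counts | Unbounded (Theorem 5) |

### 1.1 Our contribution

Table 1 lists our bounds. On the positive side, we introduce the *quota rule*. Suppose that a reference solution sends $a>0$ agents forward and $b>0$ agents backward through an edge. If the actual counts are $x$ and $y$, the forward party to each encounter bears the fraction
$$\frac12+\frac1{10}\Big(\frac xa-\frac yb\Big)$$
of its cost, truncated to $[0,1]$. On an edge that the reference solution uses in only one direction, that direction has priority.

We prove that every coarse correlated equilibrium then costs at most $3/2$ times as much as the reference solution. The reference solution need not be optimal. If it is optimal, it remains a Nash equilibrium.

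The guarantee improves with traffic. Call a solution *$q$-thick* if every edge that it uses in both directions carries at least $q$ agents in each. For a $q$-thick reference solution, adjusting the slope $1/10$ gives the factor $1+1/(2q)$.

Our main technical result is that this factor is best possible for every $q$, even if the designer sees the whole instance and picks an arbitrary counting rule separately for each edge. The proof has two parts. First, we construct a cascade in which agents driven away from their optimal routes drive away further agents. A binomial identity shows that no rule can stop it. Second, since the cascade depends on the rule, we build a single instance that contains all possible cascades without lowering the optimum.

Finally, we show that the information used by the quota rule is needed. No constant factor is possible on mixed graphs with constant shares, or with counting rules chosen independently of the terminal pairs. Unless P = NP, no polynomial-time algorithm can find a counting rule with a finite guarantee for coarse correlated equilibria.

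### 1.2 Related work

Our question connects crossing costs with the design of cost-sharing protocols and taxes.

**Crossing Costs and Orientations.** The closest work is [11]. To our knowledge, its unbounded price of anarchy is the only previous result on the worst equilibria of CC-MAR. Deciding whether cost zero is achievable is the NP-complete Steiner Orientation problem [1, 10]. Edge directions are also optimized to reduce head-on conflicts in multi-agent path finding [18].

**Cost Sharing and Priorities.** Improving equilibria through local policies is the subject of coordination mechanisms [5] and cost-sharing design [4, 6, 8]. Von Falkenhausen and Harks [6] study protocols tailored to an instance, and our Proposition 1 is a simple observation in that spirit. Gkatzelis, Kollias, Sgouritsa, and Tan [9] design protocols from predicted demand. Priorities among users travelling in the same direction are studied in [7, 13].

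**Taxes in Congestion Games.** Tuning incentives to a reference solution is an established technique for taxes [2, 3, 15], and optimal local taxes are derived in [14]. We borrow this idea, although our rules only redistribute an existing cost. The binomial distribution in our lower bound is analogous to the Poisson distribution in the work of Paccagnan and Gairing [15]. Our upper bounds are smoothness arguments in the sense of Roughgarden [16].

## 2 Preliminaries

**Notations and Problem Setting.** An instance consists of a mixed graph $G=(V,E,A)$, positive integer weights $w_e$ on the undirected edges $e\in E$, and a multiset of $k$ terminal pairs $(s_i,t_i)$. Paths are simple. They may traverse an edge either way, and an arc of $A$ only in its direction. A *profile* $\mathcal P=(P_1,\dots,P_k)$ assigns an $s_i$–$t_i$ path to each agent $i$, and we assume that a profile exists.

For each edge, call one direction *forward* and the other *backward*. The *counts* $x_e$ and $y_e$ are the numbers of agents traversing $e$ forward and backward. The total cost is
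$$\operatorname{cost}(\mathcal P)=\sum_{e\in E}w_ex_ey_e,$$
and $\mathrm{OPT}$ denotes its minimum.

> **CC-MAR with a Counting Rule**
>
> **Rule:** A function $\alpha_e:\mathbb Z_{\ge0}^2\to[0,1]$ for each edge $e$.
>
> **Shares:** The forward direction of $e$ has share $\alpha_e(x_e,y_e)$, and the backward direction has share $1-\alpha_e(x_e,y_e)$.
>
> **Payments on $e$:** A forward agent pays $w_ey_e\,\alpha_e(x_e,y_e)$. A backward agent pays $w_ex_e\,(1-\alpha_e(x_e,y_e))$.
>
> **Cost of agent $i$:** The sum $\operatorname{pay}_i(\mathcal P)$ of its payments along $P_i$.

Every rule satisfies $\sum_i\operatorname{pay}_i(\mathcal P)=\operatorname{cost}(\mathcal P)$. Counting rules cover all nonnegative divisions of an edge's cost among its users that depend only on the two counts and treat agents moving in the same direction equally.

A rule is *constant* if every $\alpha_e$ is constant. Priority signs, with $\alpha_e\in\{0,1\}$, are an example. The *even split* $\alpha_e\equiv1/2$ is the game of [11] with all individual costs halved, so it has the same equilibria.

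**Equilibria.** Write $(P_i',\mathcal P_{-i})$ for the profile in which agent $i$ switches to $P_i'$. A distribution over profiles is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E[\operatorname{pay}_i(\mathcal P)]\le\mathbb E[\operatorname{pay}_i(P_i',\mathcal P_{-i})]$$
for every agent $i$ and every $s_i$–$t_i$ path $P_i'$. Its cost is $\mathbb E[\operatorname{cost}(\mathcal P)]$. A *(pure) Nash equilibrium* is a CCE supported on one profile. Mixed Nash equilibria and correlated equilibria are also CCEs. Summing the defining inequalities gives the following.

**Observation 1.** For every CCE and every profile $\mathcal P^*$,
$$\mathbb E[\operatorname{cost}(\mathcal P)]\le\mathbb E\Big[\sum_i\operatorname{pay}_i(P_i^*,\mathcal P_{-i})\Big].$$

**Escape Paths.** In our constructions, an *escape path of weight $W$* from $s$ to $t$ consists of a new edge $\{u,v\}$ of weight $W$ and the arcs $(s,u)$ and $(v,t)$. Its *dummy* is an agent with terminal pair $(v,u)$. The vertex $t$ will always be a sink, so the dummy has only one path. If the dummy is present and one agent escapes, the edge costs $W$, and the escaping agent pays at most $W$ under every rule.

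## 3 The Quota Rule

Fix an integer $q\ge1$ and let $\kappa=q/(8q+2)$. In particular, $\kappa=1/10$ for $q=1$. Give each edge nonnegative integer *quotas* $a_e,b_e$ such that either $a_eb_e=0$ or $a_e,b_e\ge q$. Writing $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$, the *quota rule* is
$$
\alpha_e(x,y)=
\begin{cases}
\operatorname{clip}\big(\tfrac12+\kappa(\tfrac{x}{a_e}-\tfrac{y}{b_e})\big)&\text{if }a_e,b_e>0,\\
0&\text{if }a_e>0=b_e,\\
1&\text{if }a_e=0<b_e,\\
\tfrac12&\text{if }a_e=b_e=0.
\end{cases}
$$
A profile *fits* the quotas if $x_e\le a_e$ and $y_e\le b_e$ for all $e$. The counts of any $q$-thick profile are valid quotas, and every profile is $1$-thick.

### 3.1 Existence of a Nash equilibrium

**Theorem 1.** *Let $\mathcal P^*$ be a $q$-thick Nash equilibrium of the even split, and use its counts as quotas. Then $\mathcal P^*$ is a Nash equilibrium of the quota rule.*

*Proof.* In $\mathcal P^*$, both shares equal $1/2$ on every edge used in both directions. Hence each agent pays the same as under the even split.

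Suppose that an agent switches to a new path, and consider an edge $e$ of that path. By symmetry, assume that it is traversed forward. The new counts satisfy $x\ge a_e$ and $y\le b_e$. If $y=0$, the agent pays nothing on $e$ under either rule. Otherwise $b_e>0$, and the definition gives $\alpha_e(x,y)\ge1/2$. Thus every deviation costs at least as much as under the even split, and none is profitable. ∎

### 3.2 Price of anarchy

**Theorem 2.** *If some profile fits the quotas, then every CCE of the quota rule has cost at most*
$$\Big(1+\frac1{2q}\Big)\sum_{e\in E}w_ea_eb_e .$$

*Proof.* Let $\mathcal P^*$ fit the quotas, and put
$$\theta=\frac12+\frac\kappa q=\frac{2q+1}{4q+1}=1-4\kappa .$$

**Claim 1.** *For every profile $\mathcal P$, with counts $x_e,y_e$, the contribution of an edge $e$ to $\sum_i\operatorname{pay}_i(P_i^*,\mathcal P_{-i})$ is at most*
$$w_e\Big(\frac{\theta^2}{4\kappa}\,a_eb_e+4\kappa\,x_ey_e\Big).$$

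*Proof of the claim.* We omit the subscript $e$. If $ab=0$, every path $P_i^*$ that uses $e$ does so in a direction of share zero, so the contribution is zero. Assume that $a,b\ge q$, and let $\xi=x/a$ and $\eta=y/b$.

Suppose that $P_i^*$ traverses $e$ forward. After agent $i$ switches to $P_i^*$, the counts satisfy $x'\le x+1$ and $y'\le y$. Its share is therefore at most $\max\{0,\theta+\kappa(\xi-y'/b)\}$. Hence it pays at most $wb\,\Phi$ on $e$, where
$$\Phi=\max_{0\le\eta'\le\eta}\ \eta'\big(\theta+\kappa(\xi-\eta')\big)\ \ge0 .$$
Symmetrically, an agent whose path $P_i^*$ traverses $e$ backward pays at most $wa\,\Psi$, where
$$\Psi=\max_{0\le\xi'\le\xi}\ \xi'\big(\theta+\kappa(\eta-\xi')\big)\ \ge0 .$$
There are at most $a$ agents of the first kind and at most $b$ of the second, so the contribution is at most $wab(\Phi+\Psi)$. If $\eta'$ and $\xi'$ attain the two maxima, then
$$
\begin{aligned}
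\Phi+\Psi&=\theta(\xi'+\eta')-\kappa(\xi'+\eta')^2+\kappa\,(2\xi'\eta'+\xi\eta'+\xi'\eta)\\
&\le\frac{\theta^2}{4\kappa}+4\kappa\,\xi\eta .
\end{aligned}
$$
Multiplying by $wab$ proves the claim. ◇

Let $B=\sum_ew_ea_eb_e$, and let $Z$ be the cost of a CCE. Observation 1 and Claim 1 give $Z\le\frac{\theta^2}{4\kappa}B+4\kappa Z$. Since $1-4\kappa=\theta$, we obtain $Z\le\frac{\theta}{4\kappa}B=\frac{2q+1}{2q}B$. ∎

The rule refers to the terminal pairs only through the quotas. The same cost bound therefore holds for every collection of agents that can be routed within them.

Under the even split, a deviation changes the agent's payment by half the change in total cost. Hence every optimal solution is a Nash equilibrium of the even split, as observed in [11]. Theorems 1 and 2 now give our upper bound.

**Corollary 1.** *Every instance has a counting rule under which an optimal solution is a Nash equilibrium and every CCE costs at most $\frac32\mathrm{OPT}$. If the instance has a $q$-thick optimal solution, the factor improves to $1+\frac1{2q}$.*

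## 4 A Matching Lower Bound

In this section, we show that no counting rule improves on Corollary 1 in the worst case.

**Theorem 3.** *For every integer $q\ge1$ and every $\varepsilon>0$, there is an unweighted instance with $\mathrm{OPT}>0$ and a $q$-thick optimal solution on which every counting rule has a pure Nash equilibrium of cost at least $(1+\frac1{2q}-\varepsilon)\,\mathrm{OPT}$.*

We first work in an auxiliary setting without terminals. Let $F$ be an undirected forest with unit weights. A *trip* is a path of $F$ with a direction of travel, and may consist of a single vertex. A *trip profile* assigns a trip to each agent. Costs and payments are defined as before.

Fix a trip profile $\mathcal Q^0$ and a counting rule on $F$. A trip profile $\mathcal Q$ is a *decoy* if, for every agent $i$:

- $Q_i$ and $Q_i^0$ lie in different components of $F$, and
- $\operatorname{pay}_i(\mathcal Q)\le\operatorname{pay}_i(Q_i^0,\mathcal Q_{-i})$.

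Thus a decoy only has to withstand one deviation per agent. We construct expensive decoys and then turn them into equilibria.

### 4.1 Constructing expensive decoys

**Lemma 1.** *For every integer $q\ge1$ and every $\varepsilon>0$, there are a forest $F$ and a $q$-thick trip profile $\mathcal Q^0$ of positive cost such that every counting rule on $F$ has a decoy of cost at least $(1+\frac1{2q}-\varepsilon)\operatorname{cost}(\mathcal Q^0)$.*

*Proof.* Let
$$r=2q+1,\qquad c=\frac{r(r-1)}4=\frac{qr}2 .$$
Let $D\ge1$ and $R\ge14$ be integers, to be chosen at the end. The forest consists of an isolated vertex $o$ and disjoint paths called *corridors*. The forward directions agree along each corridor.

The corridors are arranged in levels $0,\dots,D$. Level $j$ has $N_j$ corridors with $L_j$ edges each, where
$$L_j=rR(R-13)^j,\qquad N_0=r\,2^rR^D,\qquad N_j=2^rR^{D-j}\quad(j\ge1).$$
Put $S_j=2^rR^{D-j}L_j$. Level $0$ has $rS_0$ edges, and each level $j\ge1$ has $S_j$ edges. For $0\le j<D$, we have
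$$S_{j+1}=\Big(1-\frac{13}R\Big)S_j,\qquad N_j\le\frac{S_j}R,\qquad N_{j+1}L_j=\frac{S_j}R.\tag{1}$$

Each corridor has $2q$ agents, called its *owners*. In $\mathcal Q^0$, they traverse the whole corridor, $q$ in each direction. Each corridor of level $0$ also has one *starter*, whose trip in $\mathcal Q^0$ is $o$. Hence $\mathcal Q^0$ is $q$-thick, and
$$\operatorname{cost}(\mathcal Q^0)=q^2\Big(rS_0+\sum_{j=1}^DS_j\Big).\tag{2}$$

Fix a counting rule. We first prescribe the traffic of the decoy and then find agents to carry it.

Each corridor of level $0$ gets one *lane*, and each other corridor gets $r$ lanes. A lane has a direction and represents one unit of traffic along the entire corridor. A choice of directions on a level is *balanced* if all possible vectors of lane directions occur equally often among its corridors. Balanced choices exist because $2^r$ divides every $N_j$.

The *budget* of an owner is what it would pay for its trip in $\mathcal Q^0$ if it were added to the lane traffic of its corridor. On level $j$, each budget is at most $rL_j$.

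**Claim 2.** *Every level $j$ has a balanced choice of directions for which the budgets of its owners sum to at least $cS_j$.*

*Proof of the claim.* Take a uniformly random balanced choice. In a corridor with $n$ lanes, the number $X$ of forward lanes has distribution $\mathrm{Bin}(n,1/2)$. An edge $e$ of the corridor contributes
$$(n-X)\,\alpha_e(X+1,n-X)+X\big(1-\alpha_e(X,n-X+1)\big)\tag{3}$$
to the combined budget of one forward owner and one backward owner. The identity $\binom nx(n-x)=\binom n{x+1}(x+1)$ gives
$$\mathbb E\big[(n-X)\,\alpha_e(X+1,n-X)\big]=\mathbb E\big[X\,\alpha_e(X,n-X+1)\big].$$
Hence (3) has expectation $\mathbb E[X]=n/2$, whatever the rule is.

The expected total budget is therefore $q\cdot\frac12\cdot rS_0=cS_0$ on level $0$, and $q\cdot\frac r2\cdot S_j=cS_j$ on level $j\ge1$. Some balanced choice attains at least this value. ◇

Fix such a choice on every level. A *slot* is a lane together with one edge of its corridor. Its *price* is the payment of an agent occupying it when every slot is occupied. Each price is less than $r$.

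Since $\mathbb E[X(r-X)]=c$ for $X\sim\mathrm{Bin}(r,1/2)$ and the directions are balanced, the prices on level $j\ge1$ sum to exactly $cS_j$. On level $0$, all prices are zero.

**Claim 3.** *For $0\le j<D$, all slots of level $j+1$ can be distributed among the owners of level $j$ so that each owner receives a possibly empty run of consecutive slots of one lane, whose total price is at most its budget.*

*Proof of the claim.* Process the lanes one at a time, and the owners one at a time. The current owner takes the longest run that it can afford, beginning at the first unassigned slot of the current lane.

Suppose that the owners run out while some slot remains. An owner that does not finish a lane leaves less than $r$ of its budget unspent, and there are at most $2qN_j\le rN_j$ such owners. At most $rN_{j+1}$ owners finish a lane, and each leaves at most $rL_j$ unspent. By (1), the total unspent budget is at most
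$$r^2N_j+r^2N_{j+1}L_j\le\frac{2r^2S_j}R\le\frac{12cS_j}R,$$
where the last inequality uses $r\ge3$.

By Claim 2, the owners have spent at least $c(1-12/R)S_j>cS_{j+1}$. This exceeds the total price of level $j+1$, a contradiction. ◇

Define $\mathcal Q$ as follows. Each starter traverses the lane of its corridor. Each owner with a nonempty run traverses that run in the direction of its lane. All remaining owners, including those of level $D$, take the trip $o$.

Every slot is occupied exactly once, and no agent is in the same component as in $\mathcal Q^0$. Starters pay nothing. Every owner pays at most its budget, which is exactly what it would pay after switching to its trip in $\mathcal Q^0$. Thus $\mathcal Q$ is a decoy, and its cost is $c\sum_{j=1}^DS_j$.

For fixed $D$, equations (1) and (2) give
$$\lim_{R\to\infty}\frac{\operatorname{cost}(\mathcal Q)}{\operatorname{cost}(\mathcal Q^0)}=\frac c{q^2}\cdot\frac D{r+D}=\Big(1+\frac1{2q}\Big)\frac D{r+D}.$$
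The ratio does not depend on the rule. Taking $D$ and then $R$ large enough proves the lemma. ∎

### 4.2 From decoys to Nash equilibria

Offering all trips to all agents would allow a solution of cost zero. We therefore control access to the forest by heavy edges. The construction forces any rule to keep at most one trip profile freely accessible, while the remaining trips can be blocked by agents who pay nothing.

**Lemma 2.** *Let $\mathcal Q^0$ be a trip profile in a forest $F$, and let $C\ge\operatorname{cost}(\mathcal Q^0)>0$. Suppose that every counting rule on $F$ has a decoy of cost at least $C$. Then there is an instance with $\mathrm{OPT}=\operatorname{cost}(\mathcal Q^0)$ on which every counting rule has a pure Nash equilibrium of cost at least $C$. If $\mathcal Q^0$ is $q$-thick, the instance has a $q$-thick optimal solution.*

*Proof.* We call the given agents *main agents*, and give each of them new terminals $s_i,t_i$. A *link* is a pair $(s_i,v)$ or $(v,t_i)$ with $v\in V(F)$. A trip profile $\mathcal Q$ uses two links per agent: one to the start of its trip and one from its end. Let $\Lambda(\mathcal Q)$ be the set of these links. Since $F$ is a forest, $\Lambda(\mathcal Q)$ determines $\mathcal Q$.

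Define the finite sets
$$\mathcal M=\{\mathcal Q^0\}\cup\{\mathcal Q:\operatorname{cost}(\mathcal Q)\ge C\},\qquad J=\{(\ell,\mathcal Q):\mathcal Q\in\mathcal M,\ \ell\text{ a link outside }\Lambda(\mathcal Q)\}.$$
Let $W$ be an integer larger than $C$ and than the cost of every trip profile.

**Construction.** A *gate* is an edge of weight $2W$ with two new endpoints, its *tail* and its *head*. Its forward direction is from tail to head. We create a gate $z$, and three gates $g_\gamma,h_\gamma,z_\gamma$ for each $\gamma\in J$.

A *chain* from $u$ to $v$ through a list of gates has an arc from $u$ to the first tail, from each head to the next tail, and from the last head to $v$. For an empty list, it is the arc $(u,v)$. We realize each link $\ell$ as a chain through all gates $g_{(\ell,\mathcal Q)}$ with $(\ell,\mathcal Q)\in J$.

We then add the following agents, each with a new source and a new sink.

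- The **selector** has one chain from its source to its sink for each $\mathcal Q\in\mathcal M$, through all gates $h_{(\ell,\mathcal Q)}$ with $\ell\notin\Lambda(\mathcal Q)$. It has one further chain through $z$ alone.
- For each $\gamma\in J$, **guard** $\gamma$ has an arc from its source to the tail of $z_\gamma$. There are arcs from the head of $z_\gamma$ to the heads of $g_\gamma$ and $h_\gamma$, and from the tails of these two gates to the guard's sink.
- The **auditor** has arcs from its source to the heads of $z$ and of all $z_\gamma$, and from their tails to its sink.
- For each gate and each direction, a **blocker** has two arcs that lead it from its source through the gate in that direction to its sink. It also has a direct arc from its source to its sink, which it takes unless we say otherwise.

The selector, the guards, and the auditor are the *special agents*. Each of them also receives its own escape path of weight $W$, with a dummy. Their other paths are called *regular*.

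**Available paths.** No path can pass through a new source or sink, since sources have only outgoing arcs and sinks have only incoming arcs. Apart from arcs incident to these terminals, every arc either advances along a chain or leads from $z_\gamma$ to $g_\gamma$ or $h_\gamma$. Consequently, a path cannot return to a gate or a component of $F$ after leaving it. It cannot move between the $g$-gates and the $h$-gates, and it can enter $z$ or $z_\gamma$ only directly from a source.

The paths of the main agents and the regular paths are therefore exactly the following.

| Agent | Paths |
|---|---|
| Main agent $i$ | A link $(s_i,v)$, the trip from $v$ to some $v'$, and the link $(v',t_i)$, with all gates on both links forward |
| Selector | All gates $h_{(\ell,\mathcal Q)}$ forward, for one $\mathcal Q\in\mathcal M$; or $z$ forward |
| Guard $\gamma$ | $z_\gamma$ forward, then either $g_\gamma$ backward or $h_\gamma$ backward |
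| Auditor | One of the gates $z,z_\gamma$ backward |

**Claim 4.** *Suppose that at most one direction of each gate is declared* permitted, *and that every special agent has a regular path using only permitted directions. Then there is $\mathcal Q^*\in\mathcal M$ such that the backward direction of $g_{(\ell,\mathcal Q^*)}$ is permitted for every link $\ell\notin\Lambda(\mathcal Q^*)$.*

*Proof of the claim.* The guards require every $z_\gamma$ to be permitted forward. The auditor then requires $z$ to be permitted backward. The selector must therefore use the chain of some $\mathcal Q^*\in\mathcal M$, so every $h_{(\ell,\mathcal Q^*)}$ is permitted forward. Each guard $(\ell,\mathcal Q^*)$ must then use $g_{(\ell,\mathcal Q^*)}$ backward. ◇

For $\mathcal Q\in\mathcal M$, define a profile $\mathcal P(\mathcal Q)$ as follows. The main agents follow $\mathcal Q$, the selector takes the chain of $\mathcal Q$, and the auditor takes $z$. A guard $\gamma=(\ell,\mathcal Q')$ takes its path through $g_\gamma$ if $\mathcal Q'=\mathcal Q$, and its path through $h_\gamma$ otherwise. Every gate carries at most one agent, so $\operatorname{cost}(\mathcal P(\mathcal Q))=\operatorname{cost}(\mathcal Q)$.

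**Claim 5.** *The profile $\mathcal P(\mathcal Q^0)$ is optimal.*

*Proof of the claim.* Its cost is less than $W$. In any profile of cost less than $W$, no agent escapes and no gate is used in both directions. Declare the directions in use to be permitted, and apply Claim 4. No link outside $\Lambda(\mathcal Q^*)$ is used, so the main agents follow $\mathcal Q^*$. The cost is thus at least $\operatorname{cost}(\mathcal Q^*)\ge\operatorname{cost}(\mathcal Q^0)$. ◇

Only edges of $F$ are used in both directions in $\mathcal P(\mathcal Q^0)$. Hence this profile is $q$-thick whenever $\mathcal Q^0$ is.

**Equilibria.** Fix any counting rule on the constructed instance. Declare a direction of a gate permitted if its share at counts $(1,1)$ is less than $1/2$. At most one direction of each gate is permitted. Since gates have weight $2W$, we have the following property.

$(\ast)$ *If a gate carries exactly one agent, then a second agent that traverses it in the opposite direction pays at least $W$, unless that direction is permitted.*

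**Case 1:** Some special agent has no regular path using only permitted directions. Choose one such agent, call it the *victim*, and route it along its escape path. Route the others as follows.

- Every main agent takes a single-vertex trip.
- Every guard other than the victim takes the path through its $h$-gate.
- The selector, unless it is the victim, takes $z$.
- The auditor takes $z$ if the victim is the selector, and $z_\gamma$ if the victim is guard $\gamma$.

Every gate now carries at most one agent. Consider the gates on the victim's regular paths. If the victim is the selector or the auditor, each of them carries an agent moving against the victim's direction.

If the victim is guard $\gamma$, then $z_\gamma$ carries the auditor backward, $h_\gamma$ is empty, and $g_\gamma$ is either empty or carries a main agent forward. In this case we send a blocker forward through each of $g_\gamma,h_\gamma$ that is empty.

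By $(\ast)$, every regular path now costs the victim at least $W$, while it currently pays at most $W$. Its dummy has no alternative path, and all other agents pay zero. We have a Nash equilibrium of cost $W>C$.

**Case 2:** Every special agent has a regular path using only permitted directions. Let $\mathcal Q^*$ be given by Claim 4. If $\mathcal Q^*\ne\mathcal Q^0$, put $\mathcal Q=\mathcal Q^*$. Otherwise, let $\mathcal Q$ be a decoy of cost at least $C$ for the restriction of the rule to $F$. In either case, $\mathcal Q\in\mathcal M$ and $\operatorname{cost}(\mathcal Q)\ge C$.

Start from $\mathcal P(\mathcal Q)$, and consider each link $\ell\notin\Lambda(\mathcal Q)\cup\Lambda(\mathcal Q^*)$. The gate $g_{(\ell,\mathcal Q^*)}$ either carries its guard backward or is empty. If it is empty, send a blocker backward through it.

The resulting profile has cost $\operatorname{cost}(\mathcal Q)<W$, and only main agents pay anything. By $(\ast)$, a main agent that switches to a path with a link outside $\Lambda(\mathcal Q)\cup\Lambda(\mathcal Q^*)$ pays at least $W$, so it does not gain.

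If $\mathcal Q=\mathcal Q^*$, there is no other deviation. Otherwise, $\mathcal Q^*=\mathcal Q^0$ and $\mathcal Q$ is a decoy. Since $Q_i$ and $Q_i^0$ lie in different components, agent $i$ cannot combine the entry link of one with the exit link of the other. Its only remaining deviation is to follow $Q_i^0$, which is unprofitable by the definition of a decoy. We again have a Nash equilibrium of cost at least $C$. ∎

*Proof of Theorem 3.* We may assume that $\varepsilon<1/(2q)$. Apply Lemma 1, and then Lemma 2 with $C=(1+\frac1{2q}-\varepsilon)\operatorname{cost}(\mathcal Q^0)$.

To remove the weights, replace each edge of weight $w$ by a path of $w$ unit edges with aligned forward directions. Every agent traverses this path entirely or not at all. A counting rule on the new graph therefore induces the same game as the rule on the weighted graph obtained by averaging the $w$ share functions along each such path. ∎

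## 5 Right of Way in Other Settings

The quota rule uses current counts and a reference solution. We now vary the information and the computing power available to the designer.

### 5.1 Constant shares

**Theorem 4.** *Every instance with $k\ge2$ agents has a constant rule under which an optimal solution is a Nash equilibrium and every CCE costs at most $\frac k2\mathrm{OPT}$. For every $k\ge4$, there is an instance with $k$ agents and $\mathrm{OPT}>0$ on which every constant rule has a pure Nash equilibrium of cost $(\frac k2-1)\mathrm{OPT}$.*

*Proof.* Use the counts of an optimal solution $\mathcal P^*$ as quotas, but set $\kappa=0$. This rule is constant, and the proof of Theorem 1 applies unchanged. In Observation 1, an edge with $a_eb_e=0$ contributes nothing. Every other edge contributes at most
$$\tfrac12w_e(a_ey_e+b_ex_e)\le\tfrac12w_ea_eb_e(x_e+y_e)\le\tfrac k2\,w_ea_eb_e .$$
This proves the upper bound.

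For the lower bound, take an edge $\{u,v\}$ of weight $2$ and arcs $(s_1,u)$, $(v,t_1)$, $(s_2,v)$, $(u,t_2)$. Give agents 1 and 2 escape paths that share one edge of weight $k-2$, in the same direction, with one dummy. The remaining $k-3$ agents have terminal pair $(s_3,t_3)$, with arcs from $s_3$ to both $u$ and $v$, and from both to $t_3$.

These $k-3$ agents can avoid all edges. Agents 1 and 2 cross each other unless one of them escapes. Hence $\mathrm{OPT}=2$.

Fix a constant rule. By symmetry, assume that the direction from $u$ to $v$ has share at least $1/2$. Let agent 1 escape, and route agent 2 and the $k-3$ remaining agents from $v$ to $u$. Agent 1 pays at most $k-2$, and would pay at least $k-2$ by switching. The dummy has no choice, and everyone else pays zero. This is a Nash equilibrium of cost $k-2$. ∎

### 5.2 Rules chosen before the terminal pairs

**Theorem 5.** *Every undirected graph has a constant rule under which, for all terminal pairs, a pure Nash equilibrium exists and every CCE has cost $\mathrm{OPT}$. In contrast, there is a mixed graph on which, for every counting rule, some three agents have $\mathrm{OPT}=0$ and a pure Nash equilibrium of positive cost.*

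*Proof.* Robbins' theorem [17] states that every 2-edge-connected graph has a strongly connected orientation. Choose one for each 2-edge-connected component, and give its directions share zero. Split the cost of bridges evenly.

All paths of agent $i$ cross the same bridges in the same directions. Its payment $c_i$ on bridges is therefore the same in every profile. By following the orientations inside the components, it pays exactly $c_i$, whatever the others do. These paths form a Nash equilibrium, and Observation 1 bounds the cost of every CCE by $\sum_ic_i\le\mathrm{OPT}$.

For the second statement, take an edge $\{u,v\}$ of weight $2$ and arcs $(s_1,u)$, $(v,t_1)$, $(s_2,v)$, $(u,t_2)$. Add separate escape paths of weight $1$ from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Given a rule, assume by symmetry that the direction from $u$ to $v$ has share at least $1/2$ at counts $(1,1)$.

Introduce the agents $(s_1,t_1)$ and $(s_2,t_2)$, and the dummy of the first escape path. The profile in which only agent 2 escapes has cost zero. In the profile in which only agent 1 escapes, agent 1 pays at most $1$ and would pay at least $1$ by switching, while agent 2 pays zero. This is a Nash equilibrium of cost $1$. ∎

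### 5.3 Rules that recognize agents

The next observation shows that the factor $3/2$ comes entirely from treating agents anonymously.

**Proposition 1.** *If the division of each encounter may depend on the identities and directions of the two agents, then every instance has a rule under which an optimal solution is a Nash equilibrium and every CCE has cost $\mathrm{OPT}$.*

*Proof.* Fix an optimal solution $\mathcal P^*$. Call agent $i$ *compliant* on an edge if it traverses that edge as $P_i^*$ does. If exactly one party to an encounter is compliant, the other pays everything. Otherwise they split the cost evenly.

On $P_i^*$, agent $i$ pays only for encounters that also occur in $\mathcal P^*$, and it pays half of each. Observation 1 therefore bounds the cost of every CCE by $\mathrm{OPT}$.

An agent that deviates from $\mathcal P^*$ meets only compliant agents, so it pays at least as much as under the even split. In $\mathcal P^*$ itself the two rules agree. Hence $\mathcal P^*$ is a Nash equilibrium. ∎

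### 5.4 Computing a good rule

The quota rule can be computed in polynomial time from a reference solution, but finding an optimal reference solution is NP-hard. Some hardness of this kind is unavoidable.

We use the following result of Jiang and Leyton-Brown [12]. Suppose that a succinctly represented game has polynomially many players and strategies, and that expected payoffs under product distributions are computable in polynomial time. Then an exact correlated equilibrium with polynomial support can be computed in polynomial time.

**Proposition 2.** *Unless P = NP, no polynomial-time algorithm outputs a counting rule, given as rational tables for counts up to $k$, such that every CCE has cost zero whenever $\mathrm{OPT}=0$.*

*Proof.* We use the standard encoding of 3-SAT by orientations [1]. Assume that no clause contains a variable twice. Create one edge per variable, and identify its two directions with the two literals. Each clause becomes an agent with a new source and a new sink, and with arcs leading it through the edge of any one of its literals in the corresponding direction. Each agent has at most three paths, and $\mathrm{OPT}=0$ exactly when the formula is satisfiable.

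Run the supposed algorithm. Under a product distribution, the joint distribution of the two counts on an edge can be computed by adding the agents one at a time. Expected payments are thus computable in polynomial time, and [12] yields a correlated equilibrium with polynomial support. Its cost is zero if and only if the formula is satisfiable. ∎

## 6 Conclusion

We studied right of way as a design choice in multi-agent routing under crossing costs. A rule that compares the two traffic counts of each edge with those of an optimal solution reduces the price of anarchy from unbounded to $3/2$, and to $1+1/(2q)$ when that solution is $q$-thick. Both factors are optimal among counting rules in the worst case. With constant shares, the worst-case ratio remains linear in the number of agents.

Two questions remain open. We have not shown that best-response dynamics converge under the quota rule, and we do not know whether a constant factor can be combined with such convergence. Also, our lower-bound instances are very large. It would be interesting to determine the best factor on restricted networks such as grids.
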